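# Exact Turn-Rate Thresholds for Continuous Steering of Unicycle Robots onto Convex Orbits in Nonconvex Geofences

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that cannot slow down needs room to turn, and a geofence offers more room in some places than in others. This paper determines how fast a constant-speed unicycle must be able to turn if a continuous controller is to bring it safely from a given position to a desired orbit, uniformly over all initial headings. The geofence is any bounded connected open set in the plane. The orbit is a smooth oval of positive curvature whose closed interior lies in the geofence. For a minimum turning radius $\rho$, the task is feasible if and only if the orbit's radius of curvature is at least $\rho$, the initial clearance exceeds $2\rho$, and a closed disc of radius $\rho$ can be slid through the geofence from the initial position into the orbit. Thus a gap narrower than the turning circle defeats every continuous controller, even if each trajectory separately could fly straight through it. Whenever the conditions hold, a smooth static feedback solves the problem. In a simply connected geofence, one smooth feedback is safe and convergent from every state, and its worst-case turn rate is within any prescribed factor $1+\varepsilon$ of the optimum at all initial positions at once. An exact criterion is also obtained for teams of robots whose orbits have disjoint closed interiors, have radii of curvature at least $2\rho$, and lie away from the starting points.

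**Index Terms**—Geofencing control, unicycle robot, bounded turn rate, continuous feedback, barrier Lyapunov function, Möbius transformation.

## I. Introduction

Fixed-wing aircraft and similar vehicles are often required to settle on a loitering orbit without leaving an authorized region. They move at nearly constant speed, their turn rate is limited, and their heading is arbitrary when the command arrives. Before designing a controller, one would like to know whether the region and the actuator permit one.

Barrier Lyapunov function (BLF) designs are available for a circular orbit inside a concentric fence [2]. Singh and Jain [1] treated a nonconcentric circular fence by making the two circles concentric with a Möbius transformation, and the approach was extended to formations in [3]. The guarantee in [1] covers initial states that satisfy an inequality coupling position and heading. The turn rate is bounded only after the design is complete. For general obstacle fields, the recent design [4] respects input limits from almost every state, but it lets the robot stop.

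Two other lines of work bear on the question. Motion planning studies the existence of a *single* path of bounded curvature [5], [6]. Topological obstruction theory shows that holes in the free space, or the structure of the dynamics, can rule out continuous feedback [7], [8]. Neither gives the turn rate that continuous feedback requires in a nonconvex geofence.

Our answer is that continuity makes a point robot behave like a solid disc whose radius is its turning radius. The trajectories issuing from one position carry a full revolution of headings, and this revolution cannot be taken through a gap that the disc cannot pass.

*Summary of Contributions:* Throughout, the geofence is bounded, the orbit is a smooth positively curved oval with its closed interior in the geofence, and the speed is one.

1. Theorem 1 characterizes when a continuous controller can bring all headings at a position $q$ safely and uniformly to the orbit. The infimum of the sufficient turn-rate limits is
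$$\omega^*(q)=\max\left\{\frac1R,\ \frac{2}{d(q)},\ \frac1{m(q)}\right\}.\tag{1}$$
Here $R$ is the orbit's least radius of curvature, $d(q)$ is the clearance, and $m(q)$ is the bottleneck radius between $q$ and the orbit. The fence needs no regularity and may have holes. The lower bound applies to time-varying and dynamic controllers, and smooth static feedback matches it.
2. For simply connected geofences, Theorem 3 gives one globally safe and stabilizing smooth law whose turn rate from every $q$ is at most $(1+\varepsilon)\omega^*(q)$. Example 1 solves the problem of [1] from every initial state in closed form.
3. Theorem 4 gives the exact criterion for collision-free teams, under spacing assumptions on their orbits.

The closest geometric antecedent is a question of Dubins [9] answered by Ayala [10]: bounded-curvature arcs with fixed distinct endpoints less than a turning diameter apart form two homotopy classes. Our lower bound rests on the same rigidity, combined with a first-exit argument in the manner of Ważewski [11] and a winding number. Steering the center of a circular motion is a standard device [12], also used in [1], [2]. The way discs give way to one another in Theorem 4 is due to Solomon and Halperin [13]. To our knowledge, the bottleneck criterion and the simultaneously near-optimal law are new.

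*Paper Structure:* Section II introduces the geometry, and Section III states the problem and the main theorem. Section IV proves necessity. Section V designs the controller in a transformed plane, and Section VI optimizes it over all initial positions. Sections VII and VIII treat teams and examples, and Section IX concludes. Two topological constructions are given in the appendices.

*Preliminaries:* We identify the plane with $\mathbb C$, set $\langle z,w\rangle=\Re(\bar zw)$, and use the sum of these products on $\mathbb C^N$. Open and closed discs are $B(z,a)$ and $\bar B(z,a)$, and $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$. We repeatedly use the fact that two maps into $\mathbb C\setminus\{0\}$ with everywhere positive inner product are homotopic.

**Definition 1 (BLF).** A BLF on a connected open set $W$, centered at $o\in W$, is a smooth function $U:W\to[0,\infty)$ with compact sublevel sets, with $U(o)=0$, and with no critical point other than $o$.

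## II. A Review of Clearance and Bottlenecks

### A. The Geofence and the Orbit

A *geofence* is a bounded connected open set $\mathcal Z\subset\mathbb C$. The *clearance* of a point is $d(z)=\operatorname{dist}(z,\mathbb C\setminus\mathcal Z)$.

The *orbit* $\mathcal C$ is a smooth simple closed curve of positive curvature, traversed anticlockwise, whose closed interior $K$ lies in $\mathcal Z$. The clockwise case follows by reflection. Let $p(\theta)$ be the point of $\mathcal C$ with unit tangent $e^{i\theta}$. Then
$$p'(\theta)=L(\theta)e^{i\theta},\qquad R:=\min_\theta L(\theta)>0,$$
where $L$ is the radius of curvature.

For $0<a\le R$, the set $G(a)=\{c:\bar B(c,a)\subset K\}$ is compact and convex. Blaschke's rolling theorem [15, Sec. 3.2] states that
$$p(\theta)+iae^{i\theta}\in G(a)\quad\text{for all }\theta.\tag{2}$$
Fix a point $o\in G(R)$. Note that $d(o)>R$.

### B. Bottlenecks and Gates

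The *bottleneck radius* of $q\in\mathcal Z$ is
$$m(q)=\sup_{\Gamma}\ \min_{z\in\Gamma}d(z),$$
where $\Gamma$ ranges over paths in $\mathcal Z$ from $q$ to $o$. Thus $m(q)>a$ means that a closed disc of radius $a$ can be slid from $q$ to $o$ within $\mathcal Z$.

**Lemma 1 (Bottleneck radius).** *We have $0<m\le d$ on $\mathcal Z$, and $m$, extended by zero, is 1-Lipschitz. For $0<a<d(o)$, the set $E_a=\{m>a\}$ is the component of $\{d>a\}$ containing $o$. If $\mathcal Z$ is simply connected, so is $E_a$.*

*Proof.* If $|q-q'|<m(q)$, prefixing the segment $[q',q]$ to paths from $q$ gives $m(q')\ge m(q)-|q-q'|$. Otherwise this inequality is trivial. The bounds on $m$ and the description of $E_a$ follow from the definition.

Let $\mathcal Z$ be simply connected, and let $x$ lie inside a Jordan curve contained in $E_a$. The segment from $x$ to a nearest point of $\mathbb C\setminus\mathcal Z$ crosses the curve, so $d(x)>a$. Hence the interior of the curve lies in $E_a$. ∎

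A *gate* is an open straight segment in $\mathcal Z$ with both endpoints on $\partial\mathcal Z$. If $\mathcal Z$ has holes, a gate need not separate it, so we pass to the universal cover $\tilde{\mathcal Z}$. The cover is a topological plane. Each lift of a gate is a properly embedded line in it and divides it into two sides.

**Lemma 2 (Existence of a narrow gate).** *Suppose $m(q)<a<\min\{d(q),d(o)\}$, and let $\tilde q,\tilde o$ be any lifts of $q,o$. Then some gate of length less than $2a$, containing neither $q$ nor $o$, has a lift that separates $\tilde q$ from $\tilde o$.*

*Proof.* See Appendix A. ∎

## III. System Model and Problem Description

### A. System Model

The robot has position $r\in\mathbb C$ and heading $\theta\in\mathbb S^1$, with
$$\dot r=e^{i\theta},\qquad\dot\theta=\omega,\qquad|\omega|\le1/\rho.\tag{3}$$
The input $\omega$ is measurable, and $\rho>0$ is the minimum turning radius. For speed $v$, all turn rates below are multiplied by $v$. The tracking error is $r-p(\theta)$. For the unit circle it equals $r+ie^{i\theta}$, the error used in [1].

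### B. Problem Description

A *fan* from $q$ is a continuous map $(s,t)\mapsto(r_s(t),\theta_s(t))$ on $\mathbb S^1\times[0,\infty)$ such that each $(r_s,\theta_s)$ solves (3) with initial state $(q,s)$. The fan is *safe* if $r_s(t)\in\mathcal Z$ for all $s$ and $t$.

**Problem 1 (Continuous capture).** Given $q\in\mathcal Z$ and $\rho>0$, find a safe fan from $q$ such that $r_s(t)-p(\theta_s(t))\to0$ as $t\to\infty$, uniformly in $s$.

This formulation imposes no structure on the controller. It covers static, time-varying and dynamic controllers, and also planners, provided their trajectories depend continuously on the initial heading.

A *smooth safe stabilizer* is a smooth law $\omega(r,\theta)$ on an open forward-invariant set $\mathcal M\subset\mathcal Z\times\mathbb S^1$ that makes $\{r=p(\theta)\}$ asymptotically stable and attracts all of $\mathcal M$. We call $\mathcal M$ its domain.

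**Theorem 1 (Exact criterion).** *For a geofence and an orbit as in Section II-A, the following are equivalent.*

*(a) Problem 1 has a solution.*

*(b) $\rho\le R$, $\ d(q)>2\rho$, and $\ m(q)>\rho$.*

*(c) There is a smooth safe stabilizer with $0<\omega\le1/\rho$ whose domain contains $\{q\}\times\mathbb S^1$.*

Formula (1) follows at once. The implication (c)⇒(a) holds because asymptotic stability gives uniform convergence on compact subsets of the domain. The next two sections prove (a)⇒(b) and (b)⇒(c).

**Remark 1 (Checking the criterion).** For a polygonal geofence with $n$ edges, $m(q)>\rho$ is the classical problem of moving a disc, which the Voronoi diagram decides in $O(n\log n)$ time [14]. No bounded-curvature path has to be planned.

## IV. Lower Bounds on the Turn Rate

### A. The Initial Clearance

Every solution of (3) satisfies the classical chord estimate
$$\big\langle r(t)-r(0),e^{i\theta(t/2)}\big\rangle\ge\int_0^t\cos\frac{\tau-t/2}{\rho}\,d\tau=2\rho\sin\frac t{2\rho},\qquad0\le t\le\pi\rho.\tag{4}$$
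It follows from $|\theta(\tau)-\theta(t/2)|\le|\tau-t/2|/\rho\le\pi/2$.

**Lemma 3 (A fan sweeps a disc).** *If a safe fan from $q$ exists, then $d(q)>2\rho$.*

*Proof.* Let $|z-q|<2\rho$. By (4), $r_s(\pi\rho)-z$ has positive inner product with $e^{i\theta_s(\pi\rho/2)}$. As a loop in $s$, the latter is homotopic to $e^{is}$. Hence $s\mapsto r_s(\pi\rho)$ winds once around $z$.

The fan contracts this loop to $q$, so it passes through $z$. The compact set swept during $[0,\pi\rho]$ therefore contains $\bar B(q,2\rho)$, and it lies in $\mathcal Z$. ∎

### B. Passage Through a Gate

Consider a gate with midpoint $x_0$ and length $2b<2\rho$, and put $D=B(x_0,b)$. Fix a lift of the gate, with open sides $H_-$ and $H_+$. Let $\tilde D$ be the component of the preimage of $D\cap\mathcal Z$ that contains this lift, and set
$$X=H_-\cup\tilde D.$$
Thus $X$ is the near side of the gate together with a cap beyond it. The rim of the cap is too sharply curved for the robot to follow.

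**Lemma 4 (A fan cannot pass a narrow gate).** *Lift a safe fan to $\tilde{\mathcal Z}$, starting from a point of $H_-$.*

*(a) At least one lifted trajectory stays in $X$ forever.*

*(b) If the fan satisfies $\omega\ge\omega_0$ for a constant $\omega_0>0$, then all of them do.*

*Proof.* Let $\tau(s)\in(0,\infty]$ be the first exit time from the open set $X$. It is lower semicontinuous. We first show that it is continuous wherever it is finite.

A boundary point of $X$ lies in $H_+$, because $X$ contains $H_-$ and the lifted gate. Choose a neighborhood $Y\subset H_+$ of this point that projects homeomorphically onto a round disc. The part of $Y$ over $D$ is connected and meets $\tilde D$, so it equals $X\cap Y$. In particular, the boundary point lies over $\partial D$.

Suppose $\tau=\tau(s)<\infty$, and let $\varphi(t)=\frac12|r_s(t)-x_0|^2$. On a short interval before $\tau$ we have $\varphi<b^2/2=\varphi(\tau)$ and, almost everywhere,
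$$\ddot\varphi=1+\omega\langle r_s-x_0,ie^{i\theta_s}\rangle\ge1-b/\rho>0.$$
Convexity gives
$$\dot\varphi(\tau)=\big\langle r_s(\tau)-x_0,e^{i\theta_s(\tau)}\big\rangle>0.\tag{5}$$
Immediately after $\tau$, the trajectory is therefore in the part of $Y$ over $\mathbb C\setminus\bar D$. This is an open set disjoint from $X$, and nearby trajectories enter it too. Hence $\tau$ is upper semicontinuous at $s$. So $I=\{s:\tau(s)<\infty\}$ is open, and $\tau$ is continuous on $I$.

The exit points lie on $\partial D$. By safety, they avoid the endpoints of the gate. Thus $r_s(\tau(s))-x_0$ has a bounded continuous real argument on $I$. By (5), so does $e^{i\theta_s(\tau(s))}$.

(a) If $I=\mathbb S^1$, the loop $s\mapsto e^{i\theta_s(\tau(s))}$ has winding number zero. But $e^{i\theta_s(\alpha\tau(s))}$, $0\le\alpha\le1$, is a homotopy from $e^{is}$ to this loop. This is a contradiction.

(b) If $I\ne\emptyset$, then by (a) a component of $I$ is an open arc, which we view as a bounded real interval. Lower semicontinuity gives $\tau(s)\to\infty$ at its ends. Lift the heading continuously to $\mathbb R$ with $\theta_s(0)=s$. Then $\theta_s(\tau(s))$ differs by a constant from the bounded argument found above. This contradicts $\theta_s(\tau(s))\ge s+\omega_0\tau(s)$. ∎

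### C. Necessity in Theorem 1

*Proof of (a)⇒(b).* Lemma 3 gives $d(q)>2\rho$. The other conditions are obtained in three steps.

*Step 1: $\rho\le R$.* By the Arzelà–Ascoli theorem, a sequence of time translates of any convergent trajectory tends to a solution of (3) with $r=p(\theta)$. This solution has $L(\theta)\dot\theta=1$, so it runs around all of $\mathcal C$, and $L\ge\rho$ everywhere. It also follows that every convergent trajectory accumulates at every point of $\mathcal C$.

*Step 2: $m(q)\ge\rho$.* Suppose $m(q)<a<\rho$. Lift the fan from a point $\tilde q$, and choose a convex open set $K'$ with $K\subset K'\subset\mathcal Z$. By uniform convergence, the fan lies in $K'$ after some time $T$. Since $\mathbb S^1\times[T,\infty)$ is connected, this part of the lifted fan lies in a single sheet over $K'$. Let $\tilde o$ be the lift of $o$ in that sheet.

Lemma 2 provides a lifted gate of half-length $b<a$ with $\tilde q\in H_-$ and $\tilde o\in H_+$. The ray from $o$ directed away from the midpoint $x_0$ meets $\mathcal C$ at a point $y$, and
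$$|y-x_0|>|y-o|\ge R>b.$$
The segment $[o,y]$ misses the gate: a gate containing $x_0$ and a point of $[o,y]$ would also contain $o$.

The lift of $y$ in the chosen sheet is therefore in $H_+$ and does not lie over $\bar D$. So it has a neighborhood disjoint from $X$. By Step 1, every lifted trajectory enters this neighborhood. This contradicts Lemma 4(a).

*Step 3: Strictness.* By uniform convergence, the union $S$ of $K$ and all paths of the fan is a compact connected subset of $\mathcal Z$. Choose $0<2\delta<\operatorname{dist}(S,\partial\mathcal Z)$, and let $\mathcal Z'$ be the open $\delta$-neighborhood of $S$. The same fan solves Problem 1 in $\mathcal Z'$. By Step 2, the bottleneck radius of $\mathcal Z'$ satisfies $m'(q)\ge\rho$. The clearances satisfy $d\ge d'+\delta$ on $\mathcal Z'$, so $m(q)\ge\rho+\delta$. ∎

For controllers that keep circling, failure is not confined to exceptional headings.

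**Corollary 1 (No partial passage).** *Let $\mathcal Z$ be simply connected, and let a gate shorter than $2\rho$ separate $q$ from $o$. In every safe fan from $q$, the tracking error fails to converge to zero for some heading. If $\omega\ge\omega_0>0$, it fails for every heading.*

*Proof.* Here $\tilde{\mathcal Z}=\mathcal Z$. The point $y$ of Step 2 shows that every convergent trajectory leaves $X$. Apply Lemma 4. ∎

## V. Control Design in the Transformed Plane

### A. Loop Charts

The transformation in [1] acts on positions. Ours also depends on the heading. It assigns to each state a closed loop through that state, and the label $c$ of the loop is the transformed position.

For later use we allow $N\ge1$ robots, with orbits $\mathcal C_j$ and corresponding data $p_j,L_j,R_j,K_j,G_j,o_j,m_j$. We write $r$, $\theta$, $p(\theta)$ and $o$ for the $N$-tuples.

**Definition 2 (Loop chart).** Let $W\subset\mathbb C^N$ be connected and open, with $o\in W$. A loop chart is a smooth map $P:W\times(\mathbb S^1)^N\to\mathcal Z^N$ such that:

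- each $P(\cdot,\theta)$ is a diffeomorphism onto an open set;
- $P(o,\theta)=p(\theta)$;
- $P_j$ depends only on $(c,\theta_j)$, and $\partial P_j/\partial\theta_j=\ell_j(c,\theta_j)e^{i\theta_j}$ with $\ell_j>0$.

The set $\mathcal M=\{(P(c,\theta),\theta)\}$ is open, and $c$ is a smooth function of $(r,\theta)$ on it. With $J=\partial P/\partial c$, the transformed dynamics are
$$(J\dot c)_j=(1-\ell_j\omega_j)e^{i\theta_j}.\tag{6}$$

### B. The Control Law

Let $U$ be a BLF on $W$ centered at $o$, and put
$$V(r,\theta)=U(c(r,\theta)),\qquad\eta_j=\langle\nabla_{r_j}V,e^{i\theta_j}\rangle.$$
Fix a smooth function $g:\mathbb R\to[0,\frac12]$ that is positive exactly on $(0,\infty)$. We use the law
$$\omega_j=\frac{1-g(-\eta_j)}{\ell_j}.\tag{7}$$
Each robot follows its current loop and eases the turn whenever forward motion lowers $V$.

**Theorem 2 (Control law).** *Assume that either*

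*(i) $N=1$ and $\|J(o,\theta)-I\|<1$ for all $\theta$, or*

*(ii) $\nabla_rV$ is everywhere a positive multiple of $\nabla U(c)$.*

*Then under (7) the set $\mathcal M$ is forward invariant, $U(c)$ is nonincreasing, and $\{r=p(\theta)\}$ is asymptotically stable and attracts all of $\mathcal M$. Moreover, $0<\omega_j\le1/\ell_j$.*

*Proof.* Differentiating $V(P(c,\theta),\theta)=U(c)$ in $\theta_j$ gives $\partial V/\partial\theta_j=-\ell_j\eta_j$. Hence
$$\dot V=\sum_j(1-\ell_j\omega_j)\eta_j=\sum_jg(-\eta_j)\eta_j\le0.$$
The sublevel sets of $V$ are compact in $\mathcal M$, and $\{V=0\}=\{r=p(\theta)\}$. This proves invariance and stability.

Along a solution with $\dot V\equiv0$, we have $\eta_j\ge0$ and $\omega_j=1/\ell_j$ for all $j$. By (6), $c$ is constant, and each $\theta_j$ runs through the whole circle. We claim that $\nabla U(c)=0$.

In case (ii), $\langle\nabla_{c_j}U,e^{i\theta_j}\rangle\ge0$ for all $j$ and all $\theta_j$, which gives the claim.

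In case (i), $\langle\nabla U,J^{-1}e^{i\theta}\rangle\ge0$ for all $\theta$. The loop $\theta\mapsto J(c,\theta)^{-1}e^{i\theta}$ has winding number one at $c=o$, as the homotopy $I+\alpha(J-I)$ shows. Since $W$ is connected, it has winding number one at every $c$. Such a loop lies in no closed half-plane bounded by a line through the origin, which gives the claim.

Thus $c=o$, and LaSalle's invariance principle [18] gives convergence. The bound on $\omega_j$ is immediate from (7). ∎

### C. From Moving Discs to Feedback

Away from the orbits, the loops will be circles. The next lemma lets them grow into the prescribed ovals.

Let $G\subset\mathbb C^N$ be compact and convex with $o\in G$. Let $G'$ be a smoothly bounded convex body containing $G$ in its interior, and define its gauge
$$\chi(c)=\inf\{t>0:c-o\in t(G'-o)\}.$$

**Lemma 5 (Inflation).** *There is a smooth function $\sigma:\mathbb C^N\to[0,1]$, depending only on $\chi$, equal to $1$ near $o$ and supported in the interior of $G'$, with the following property. For each $u\in G-o$, we have $1+\langle\nabla\sigma,u\rangle>0$, and*
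$$T_u(c)=c+\sigma(c)u$$
*is a diffeomorphism of $\mathbb C^N$ that preserves every set containing $G'$.*

*Proof.* Let $\beta=\max_G\chi<1$. Choose a smooth nonincreasing function $\zeta$ that equals $1$ near $0$, vanishes on a neighborhood of $[1,\infty)$, and satisfies $\beta\zeta'>-1$. Put $\sigma=\zeta\circ\chi$.

Sublinearity of the gauge gives $\langle\nabla\chi,u\rangle\le\chi(o+u)\le\beta$. So $\det DT_u=1+\langle\nabla\sigma,u\rangle>0$. The map $T_u$ sends each line parallel to $u$ increasingly onto itself, and it fixes the complement of $G'$. ∎

All our charts have the form
$$P_j(c,\theta)=c_j+\sigma(c)u_j(\theta_j)-i\nu(c)e^{i\theta_j},\qquad u_j(\theta_j)=p_j(\theta_j)+i\nu(o)e^{i\theta_j}-o_j.\tag{8}$$
Here $\nu>0$ is smooth, $\nu(o)\le\min_jR_j$, and $\sigma$ is given by Lemma 5 for $G=\prod_jG_j(\nu(o))$. By (2), $u(\theta)\in G-o$. Direct substitution gives $P(o,\theta)=p(\theta)$ and
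$$\ell_j=\sigma(c)\big(L_j(\theta_j)-\nu(o)\big)+\nu(c)\ge\nu(c).\tag{9}$$

Let
$$\mathcal O=\{c\in\mathbb C^N:\ d(c_j)>\rho,\ \ |c_j-c_k|>2\rho\text{ for }j\ne k\}$$
be the configuration space of $N$ disjoint closed discs of radius $\rho$ in $\mathcal Z$.

**Lemma 6 (A disc motion yields a feedback).** *Let $\rho\le\min_jR_j$. Suppose $G=\prod_jG_j(\rho)$ and $A=\prod_j\bar B(q_j,\rho)$ lie in one component of $\mathcal O$. Then there is a smooth safe stabilizer with $0<\omega_j\le1/\rho$ whose domain contains $\{q\}\times(\mathbb S^1)^N$ and contains no state with $r_j=r_k$, $j\ne k$.*

*Proof.* Choose $G'$ and $\delta>0$ such that $G''=\{\chi<1+\delta\}\subset\mathcal O$. Appendix B gives a diffeomorphism $\psi$ of $\mathcal O$ that fixes $G'$ pointwise and maps $A$ into $G''$. Put
$$W=\psi^{-1}(G''),\qquad U=F\circ\chi\circ\psi,\qquad F(t)=\frac{e^{-1/t}}{1+\delta-t},\quad F(0)=0.$$
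Then $W$ contains $G'\cup A$, and $U$ is a BLF on $W$. It is smooth at $o$ because $F$ vanishes to infinite order at $0$.

Use (8) with $\nu\equiv\rho$. The relation $r=P(c,\theta)$ then reads
$$(r_j+i\rho e^{i\theta_j})_j=T_{u(\theta)}(c),$$
and $T_{u(\theta)}$ preserves $W$. So $\mathcal M$ consists of the states whose $N$ left turning centers form a point of $W\subset\mathcal O$. These states are safe and collision-free. They include all headings at $q$, since $A\subset W$.

On $G'$, both $\sigma$ and $U$ are functions of $\chi$, and elsewhere $\nabla\sigma=0$. Thus $\nabla\sigma$ is parallel to $\nabla U$, and
$$J^\top\nabla U=\nabla U+\langle u,\nabla U\rangle\nabla\sigma=(1+\langle\nabla\sigma,u\rangle)\nabla U.$$
Since $\nabla_rV=J^{-\top}\nabla U$, condition (ii) of Theorem 2 holds. The bound on $\omega_j$ follows from (9). ∎

*Proof of (b)⇒(c) in Theorem 1.* Take $N=1$. The convex set $G(\rho)$ contains $o$ and lies in $\mathcal O=\{d>\rho\}$. The disc $\bar B(q,\rho)$ lies in $\mathcal O$ because $d(q)>2\rho$. The two sets lie in one component because $m(q)>\rho$. Lemma 6 applies, and Theorem 1 is proved. ∎

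## VI. Sharp Bounds for a Single Global Control Law

The law just constructed depends on $q$ and $\rho$. If the geofence has no holes, the dependence on $q$ can be removed. At an arbitrarily small cost, so can the dependence on $\rho$.

**Theorem 3 (One law for all positions).** *Let $\mathcal Z$ be simply connected, with an orbit as in Section II-A.*

*(a) For each $\rho\le R$, one smooth safe stabilizer with $0<\omega\le1/\rho$ solves Problem 1 at every position where it is solvable.*

*(b) For each $\varepsilon>0$, there is a smooth safe stabilizer with domain $\mathcal Z\times\mathbb S^1$, with no uniform turn-rate limit imposed, such that every trajectory satisfies*
$$0<\omega(t)\le(1+\varepsilon)\,\omega^*(r(0))\qquad\text{for all }t\ge0.$$

By Theorem 1, no factor smaller than $1$ is possible in (b) at any position. The proof uses circles whose radius adapts to the available room.

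**Lemma 7 (Variable radius).** *Let $\nu$ be smooth on $\mathcal Z$, with $0<\nu<d$ and $|\nabla\nu|<1$. Then $S_\theta(w)=w-i\nu(w)e^{i\theta}$ is a diffeomorphism of $\mathcal Z$ for every $\theta$.*

*Proof.* The map takes values in $\mathcal Z$, and its Jacobian determinant is $1-\langle\nabla\nu,ie^{i\theta}\rangle>0$.

Suppose $S_\theta(w)=S_\theta(w')$ with $\nu(w)\ge\nu(w')$. Then $|w-w'|=\nu(w)-\nu(w')<d(w)$. So $[w,w']\subset\mathcal Z$, and the gradient bound forces $w=w'$.

Finally, let $z\in\mathcal Z$. The function $t\mapsto\nu(z+ite^{i\theta})-t$ is positive at $t=0$ and negative just before the ray first meets $\partial\mathcal Z$. A zero gives a preimage of $z$. ∎

*Proof of Theorem 3.* (a) By Lemma 1, $W=E_\rho$ is simply connected. Let $f$ map it conformally onto the unit disc with $f(o)=0$, and put $U=-\ln(1-|f|^2)$. Use (8) with $\nu\equiv\rho$ and $G'\subset W$. Since $J(o,\theta)=I$, Theorem 2(i) applies. Every feasible $q$ has $\bar B(q,\rho)\subset W$, so all headings at $q$ belong to $\mathcal M$.

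(b) We choose the radius function, then the BLF, and then estimate the turn rate.

*Step 1: The radius.* Choose $0<\kappa<1$ with $\kappa^{-5}\le1+\varepsilon$ and $(1-\kappa^2)R<\operatorname{dist}(K,\partial\mathcal Z)$. Then $d>R$ on the convex set $G=G(\kappa^2R)$, so we may take $G'\subset E_R$.

The function $h=\min\{m,R\}$ is 1-Lipschitz and equals $R$ near $G'$. Smoothing $\kappa^2h$ by local convolutions and a partition of unity gives a smooth $\nu$ with
$$\kappa^3h<\nu<h,\qquad|\nabla\nu|<1,\qquad\nu=\kappa^2R\ \text{ near }G'.$$
Both $\nu$ and $h$ are unchanged by $T_u$. Hence (8) equals $S_\theta\circ T_{u(\theta)}$. By Lemmas 5 and 7, it is a loop chart with $W=\mathcal Z$ and $\mathcal M=\mathcal Z\times\mathbb S^1$. Also, $J(o,\theta)=I$.

*Step 2: The BLF.* Put $a_k=\kappa^kR$ for $k\ge0$. The closure of $E_{a_k}$ is a compact subset of the simply connected domain $E_{a_{k+1}}$. A sufficiently large level curve of a Riemann map of $E_{a_{k+1}}$ therefore bounds a smooth closed disc $\Delta_k$ with
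$$\overline{E_{a_k}}\subset\operatorname{int}\Delta_k,\qquad\Delta_k\subset E_{a_{k+1}}.$$
These discs are strictly nested and exhaust $\mathcal Z$. Each region between consecutive boundaries is a smooth annulus. Gluing their product structures along collars [17, Ch. 8] gives a diffeomorphism $f:\mathcal Z\to\mathbb C$ with $f(o)=0$ and $f(\Delta_k)=\bar B(0,k+1)$.

Take $U=|f|^2$. By Theorem 2(i), the law (7) is safe and stabilizing on $\mathcal Z\times\mathbb S^1$, and $c(t)$ never leaves a disc $\Delta_k$ that contains $c(0)$.

*Step 3: The estimate.* Choose $k$ with $a_{k+1}<h(c(0))\le a_k$. Then $c(t)\in\Delta_{k+1}\subset E_{a_{k+2}}$, so $h(c(t))\ge\kappa^2h(c(0))$. By (9),
$$\omega(t)\le\frac1{\nu(c(t))}\le\frac{\kappa^{-5}}{h(c(0))}.$$

Let $q=r(0)$ and $a=1/\omega^*(q)=\min\{R,d(q)/2,m(q)\}$. It remains to show that $h(c(0))\ge a$. The point $w=T_{u(\theta(0))}(c(0))$ satisfies $h(w)=h(c(0))$ and $|w-q|=\nu(w)<h(w)$.

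If $h(w)<a$, then $d>d(q)-a\ge a$ on the segment $[q,w]$. This gives $m(w)\ge\min\{a,m(q)\}=a$. Hence $h(w)\ge a$, a contradiction. ∎

## VII. Teams of Robots

For $N$ robots, Problem 1 asks for a family of safe solutions that depends continuously on all $N$ initial headings and converges uniformly to the respective orbits. In addition, $r_j(t)\ne r_k(t)$ must hold for $j\ne k$.

**Theorem 4 (Exact criterion for teams).** *Assume that the closed interiors $K_j\subset\mathcal Z$ are pairwise disjoint, that $R_j\ge2\rho$, and that $\operatorname{dist}(q_j,K_k)>2\rho$ for all $j,k$. Then the team problem is solvable if and only if*
$$d(q_j)>2\rho,\qquad m_j(q_j)>\rho,\qquad|q_j-q_k|>4\rho\quad(j\ne k).\tag{10}$$
*In that case a smooth, centralized, static feedback solves it.*

*Proof.* *(Necessity).* Varying one heading at a time and applying Theorem 1 gives the first two conditions.

Suppose $0<\Lambda:=|q_1-q_2|\le4\rho$, and vary only $(s_1,s_2)$. Choose $t\in(0,\pi\rho]$ with $2\rho\sin(t/2\rho)=\Lambda/2$. Then $t\le\pi\Lambda/4$. By (4), the distances $b_j=|r_j(t)-q_j|$, $j=1,2$, lie in $[\Lambda/2,\Lambda)$.

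The circles $\partial B(q_j,b_j)$ therefore meet at exactly one point $x$ in a fixed closed half-plane bounded by the line $q_1q_2$. This point depends continuously on $(s_1,s_2)$. Consider the self-map of the torus
$$(s_1,s_2)\longmapsto\left(\frac{r_1(t)-q_1}{x-q_1},\ \frac{r_2(t)-q_2}{x-q_2}\right).$$
By (4), the $j$th numerator is homotopic to $e^{is_j}$ in $\mathbb C\setminus\{0\}$. Each denominator is nonzero and stays in a half-plane, so it is null-homotopic. The map thus has degree one and takes the value $(1,1)$. At that parameter $r_1(t)=r_2(t)=x$, which is a collision.

*(Sufficiency).* The sets $G$ and $A$ of Lemma 6 lie in $\mathcal O$, so it suffices to join $q$ to $o$ in $\mathcal O$. We use the revolving construction of [13]. For $a>\rho$ close to $\rho$, the $2N$ closed discs of radius $2a$ about the sites $q_j,o_j$ are disjoint and lie in $\mathcal Z$, and $m_j(q_j)>a$.

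Move the centers one at a time. The moving center $x$ follows a polygonal path in $\{d>a\}$. We reroute this path along $\partial B(z,a)$ wherever it would enter $B(z,a)$ for a site $z$ occupied by another center. Meanwhile, the center assigned to $z$ is placed at
$$z-\max\{0,\,2a-|x-z|\}\,\frac{x-z}{|x-z|}.$$
This point is within $a$ of $z$ and at least $2a$ from $x$. All clearances therefore exceed $\rho$, and all mutual distances exceed $2\rho$. Lemma 6 completes the proof. ∎

## VIII. Illustrative Examples

**Example 1 (Nonconcentric circles).** As in [1], let $\mathcal C$ be the unit circle and $\mathcal Z=B(\lambda,\mu)$, with $\lambda$ real and $\mu>1+|\lambda|$. Here $o=0$ and $m(q)=\min\{d(q),d(0)\}$, so
$$\omega^*(q)=\max\left\{1,\ \frac2{\mu-|q-\lambda|}\right\}.$$

A global law is also available in closed form. Put $M=(1+\mu^2-\lambda^2)/2$, which exceeds $\mu$, and define
$$\nu(c)=M-\sqrt{|c-\lambda|^2+M^2-\mu^2},\qquad f(c)=\frac{\mu c}{\mu^2-\lambda^2+\lambda c}.$$
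Then $\nu(0)=1$, $|\nabla\nu|<1$, and $\nu$ vanishes on the fence, so $0<\nu<d$ in $\mathcal Z$. By Lemma 7, $P=c-i\nu(c)e^{i\theta}$ is a loop chart covering all states. Its inverse is
$$c=r+i\ell e^{i\theta},\qquad\ell=\frac{\mu^2-|r-\lambda|^2}{2\big(M+\langle r-\lambda,ie^{i\theta}\rangle\big)}.$$

The Möbius transformation $f$ maps $\mathcal Z$ onto the unit disc and fixes $0$, so $U=-\ln(1-|f|^2)$ is a BLF. By Theorem 2(i), the law (7) is safe and converges to $\mathcal C$ from every position in $\mathcal Z$ and every heading. This explicit law is not claimed to attain $\omega^*$.

**Example 2 (Two rooms).** Let $\mathcal Z$ be the rectangle $|\Re z|<20$, $|\Im z|<10$, with the wall $\{\Re z=0,\ |\Im z|\ge w/2\}$ removed, where $0<w\le2$. Let $q=-10$, and let $\mathcal C$ be the unit circle about $10$.

Each heading separately can be served with $|\omega|\le1$, however small $w$ is. The robot turns left until it faces the origin, flies through the gap, and then joins the orbit. However, $m(q)=w/2$. Any controller solving Problem 1 therefore needs a turn-rate limit greater than $2/w$. The cost of continuity is unbounded as $w\to0$, although the geofence is simply connected.

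## IX. Conclusion and Further Remarks

For a positively curved orbit with free interior, the turn rate required for continuous capture in a bounded geofence is determined by three lengths: the orbit's least radius of curvature, half the initial clearance, and the bottleneck radius. Memory and time variation bring no advantage over smooth static feedback, as long as trajectories depend continuously on the heading. In a simply connected geofence, one feedback comes arbitrarily close to the optimum at every position.

The lower bound does not apply to hybrid controllers whose trajectories depend discontinuously on the heading. Outside the setting of Corollary 1, it also does not exclude convergence from almost every heading. The convergence proved here is asymptotic, with no rate claimed. Exact thresholds for nonconvex orbits, for flight in wind, and for teams without the spacing assumptions of Theorem 4 are not settled here.

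## Appendix A: Proof of Lemma 2

Let $O$ be the component of $\{d>m(q)\}$ containing $q$. It does not contain $o$. The set $C=O\cap\{d\ge a\}$ is compact and contains $q$. For a compact subset $C$ of an open set $O$, there is a polygonal cycle in $O\setminus C$ with winding number $1$ on $C$ and $0$ off $O$ [16, Thm. 13.5]. Here the cycle lies in
$$\mathcal N=\{d<a\}=\bigcup_{z\notin\mathcal Z}B(z,a),$$
and $\mathcal N$ contains neither $q$ nor $o$.

Subdivide the cycle so that each edge $[x_k,x_{k+1}]$ lies in a disc $B(z_k,a)$ with $z_k\notin\mathcal Z$. Then $|z_k-z_{k-1}|<2a$. The triangle $x_kx_{k+1}z_k$ lies in $B(z_k,a)$. The triangle $z_{k-1}x_kz_k$ lies in $B(z_{k-1},a)\cup B(z_k,a)$, as one sees by splitting it at the midpoint of $[z_{k-1},z_k]$.

Hence the cycle $\Pi$ with vertices $z_k$ is homologous in $\mathcal N$ to the original cycle. It has winding number $1$ about $q$ and $0$ about $o$. Each side of $\Pi$ meets $\mathcal Z$ in a union of gates, all shorter than $2a$ and contained in $\mathcal N$.

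Choose a polygonal path in $\mathcal Z$, transverse to the sides of $\Pi$, whose lift joins $\tilde q$ to $\tilde o$. Its signed intersection number with $\Pi$ is $\pm1$. Each crossing lifts to a crossing of a lifted gate. Some lifted gate is therefore crossed with nonzero signed count, and it separates $\tilde q$ from $\tilde o$. ∎

## Appendix B: The Diffeomorphism in Lemma 6

Suppose first that there is a point $x\in A\cap G'$. Choose a smooth $\phi\ge0$, compactly supported in $\mathcal O$, that vanishes on $G'$ and is positive on $A\setminus G'$. The flow of $-\phi(c)(c-x)$ fixes $G'$ and moves each point of the convex set $A$ along its segment toward $x$. The distance of such a point to the convex set $G'$ decreases monotonically to zero. By Dini's theorem this convergence is uniform on $A$, so the flow at a large time is the required $\psi$.

Now suppose $A\cap G'=\emptyset$. Removing the compact convex set $G'$ from its component of $\mathcal O$ leaves a connected open set $\mathcal O'$, because the real dimension is at least two. A compactly supported diffeomorphism $\psi_1$ of $\mathcal O'$ therefore takes a chosen point $x\in A$ into $G''\setminus G'$.

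A radial contraction $\psi_2$ toward $x$, supported near $A$, takes $A$ into the neighborhood $\psi_1^{-1}(G''\setminus G')$ of $x$. Extending $\psi_1\circ\psi_2$ by the identity gives $\psi$. ∎
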